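# Parametric Programming at a Degenerate Point: Polynomially Many Trials from Alarms Alone

Claude

*Autonomous unpublished manuscript*

At a point of change with $k$ degenerate constraints, Geoffrion's parametric procedure tries sets of constraints until one is valid. His theorem guarantees that each failed trial gives at least one correct alarm. We show that the alarms alone locate a valid set in $O(k^4)$ trials, and in $O(k^6)$ trials if each trial must come from its predecessor by heeding one alarm. The result is local. It assumes twice continuously differentiable data, independent binding gradients and the strong second-order condition, but neither concavity nor analyticity. The rules are deterministic, depend only on $k$, and tolerate wrong signs on relatively negligible quantities. The bounds count trials; the work of choosing the trials is not shown to be polynomial.

## 1. Introduction

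We consider parametric programs of the form

$$(P\alpha)\qquad \text{Maximize } f(x;\alpha)\quad\text{subject to}\quad g_i(x;\alpha)\ge 0,\quad i=1,\dots,m,$$

where $x\in\mathbb R^n$ and $\alpha$ ranges over a metric space. Geoffrion [8] treats the case $f=\alpha f_1+(1-\alpha)f_2$, $0\le\alpha\le1$, with analytic, strictly concave $f_1,f_2$ and fixed analytic concave constraints. His procedure follows the solution by holding a suitable set of constraints at equality. At a point of change, its Step 3 must find a new set among $2^k$ candidates, where $k$ is the number of degenerate constraints.

A failed trial gives *alarms*, that is, negative multipliers or violated constraints. Theorem 4 of [8] says that at least one alarm names a constraint whose status really must change. It does not say which one, and the search derived from it has only an exponential bound on the number of trials. We strengthen the theorem by showing that the alarms of polynomially many well-chosen trials always lead to a valid set.

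### 1.1 Informal Review

Fix a parameter value $\alpha'$ and a Kuhn–Tucker point $(x',u')$ of $(P\alpha')$. Put

$$A=\{i:u_i'>0\},\qquad B=\{i:g_i(x';\alpha')=0\},\qquad K=B-A,$$

and number the constraints so that $K=\{1,\dots,k\}$, $k\ge1$. We assume the following.

*Condition I.* Near $(x',\alpha')$, the functions $f$ and $g_i$ and their first and second derivatives in $x$ exist and are continuous in $(x,\alpha)$.

*Condition II.* The gradients $\nabla_xg_i(x';\alpha')$, $i\in B$, are linearly independent.

*Condition III.* The Hessian $H$ of $f+\sum u_i'g_i$ with respect to $x$ at $(x',\alpha')$ is negative definite on the subspace orthogonal to the gradients $\nabla_xg_i(x';\alpha')$, $i\in A$.

These are the usual conditions for strong regularity [15]. The four conditions of [8] imply them at every $\alpha'\in[0,1]$.

Every trial set contains $A$, so we identify it with its part $S\subset K$. Its equations are

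$$(=S)\alpha\qquad \nabla_xf+\sum_i u_i\nabla_xg_i=0,\qquad g_i=0\ \ (i\in A\cup S),\qquad u_i=0\ \ (i\notin A\cup S).$$

Conditions II and III make the Jacobian nonsingular at $(x',u',\alpha')$. For $\alpha$ near $\alpha'$ there is therefore a unique solution $(x^S,u^S)$ near $(x',u')$, and it is continuous in $\alpha$. The multipliers in $A$ and the constraint functions outside $B$ stay positive, so all alarms lie in $K$.

The set $S$ is *valid* at $\alpha$ if it gives no alarm, in which case $(x^S,u^S)$ is a Kuhn–Tucker point of $(P\alpha)$. We shall see that valid sets exist and all give the same point $(x^*,u^*)$. The *deficiency* of $S$ is $\{i\in K-S:u_i^*>0\}$, and its *excess* is $\{i\in S:g_i(x^*;\alpha)>0\}$. Theorem 4 of [8] asserts that, near $\alpha'$, an invalid set gives an alarm in its deficiency or excess.

### 1.2 Earlier Work

In the absence of ties, the alarms orient the edges of the $k$-cube so that every face has exactly one sink. Stickney and Watson [17] observed this for linear complementarity problems. For rules that see only the orientation, the best published bounds we know are $O(1.61^k)$ trials deterministically and $O(1.44^k)$ in expectation; see Szabó and Welzl [18] and the account in [1]. Weber and Widmer [19] report no better bounds for linear complementarity problems. The subexponential bounds of [7, 9] require an acyclic orientation, and cycles occur even in strictly concave quadratic programs [17, 6]. Baligács, Disser and Mosis [1] recently proved that general unique sink orientations require $k^{\Omega(\log k)}$ trials. A polynomial bound must therefore use more than the unique sink property.

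Other methods use numerical information, such as derivatives and auxiliary quadratic programs [12, 16] or residuals [3]. They address a different question from the one studied here.

Our proof borrows three ideas. Eliminating candidates by means of small certificates comes from learning theory [10, 11]. Counting the orientations of linear problems by sign patterns of polynomials is due to Foniok, Gärtner, Klaus and Sprecher [5]. Partial orientations of the kind we use were studied by Borzechowski and Weber [2].

These ideas do not suffice, because nonlinear programs have doubly exponentially many alarm patterns. We add two steps. Lemma 3 shows that every pattern extends one of only $2^{O(k^3)}$ partial patterns. Lemma 4 shows that certificates of size $3k+1$ exist however the gaps in a partial pattern are filled.

Section 2 states and proves the theorem. Section 3 gives an example with doubly exponentially many patterns and a lower bound. Section 4 concerns computation, and section 5 gives three extensions.

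## 2. A Polynomial Bound for Step 3

Write $S\triangle T$ for the symmetric difference, and $S\pm i$ for $S\triangle\{i\}$. All norms are maximum norms. Suppressing $\alpha$, put

$$z^S=(u_i^S)_{i\in K},\qquad w^S=(g_i(x^S;\alpha))_{i\in K},\qquad y^S=z^S+w^S,\qquad \rho^S=\max\{0,-y_1^S,\dots,-y_k^S\}.$$

Thus $y_i^S$ is the multiplier if $i\in S$ and the constraint value if $i\notin S$. The alarms are the indices with $y_i^S<0$, and $\rho^S$ is the size of the largest one.

Let $0\le\varepsilon<1$. An *$\varepsilon$-accurate report* for $S$ is any set $R$ with

$$\{i:y_i^S<-\varepsilon\rho^S\}\subset R\subset\{i:y_i^S<\varepsilon\rho^S\}.$$

The true set of alarms is always such a report. A report is empty exactly when $S$ is valid. A *rule* chooses each trial set from the earlier trial sets and their reports, and has no other information about the problem. Put

$$\Lambda_k=(k^2+k+1)\ln\bigl(100(k+1)2^k\bigr),\qquad b_k=(3k+1)\Lambda_k+1=O(k^4).$$

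### 2.1 A Theorem

**Theorem 1:** *For each $k$ there are two deterministic rules, depending only on $k$, with the following property. For any problem satisfying Conditions I through III with $k$ degenerate constraints, there are numbers $\gamma,\varepsilon\in(0,1)$ and a neighborhood of $\alpha'$ such that, for each fixed $\alpha$ in that neighborhood:*

*(a) If $S$ is not valid, then $y_i^S\le-\gamma\rho^S<0$ for some $i$ in the deficiency or excess of $S$.*

*(b) Given $\varepsilon$-accurate reports, Rule 1 finds a valid set in at most $b_k$ trials.*

*(c) Given $\varepsilon$-accurate reports and any initial set, Rule 2 finds a valid set in at most $(k^2+1)b_k$ trials. Each failed trial $S$ is followed by a trial $S\pm i$ with $i$ in the report just received.*

Part (a) contains Theorem 4 of [8] and follows from standard estimates. Parts (b) and (c) are the contribution of this paper. We begin with the usual elimination of $x$ and the multipliers in $A$.

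**Lemma 1:** *There is a positive definite $k\times k$ matrix $M$ such that, for all $S,T\subset K$ and all $\alpha$ near $\alpha'$,*

$$w^S-w^T=M^{ST}(z^S-z^T),$$

*where the matrices $M^{ST}=M^{ST}(\alpha)$ tend to $M$ as $\alpha\to\alpha'$.*

*Proof:* For $(z,\alpha)$ near $(0,\alpha')$, apply the implicit function theorem to

$$\nabla_xf+\sum_{i\in A}u_i\nabla_xg_i+\sum_{i\in K}z_i\nabla_xg_i=0,\qquad g_i=0\ \ (i\in A).$$

This determines $(x,u_A)$ as a function of $(z,\alpha)$. Put $F(z,\alpha)=(g_i(x(z,\alpha);\alpha))_{i\in K}$. Both $F$ and its Jacobian $F_z$ are continuous, and local uniqueness gives $w^S=F(z^S,\alpha)$. Take $M=F_z(0,\alpha')$, and let $M^{ST}$ be the average of $F_z(\cdot,\alpha)$ over the segment from $z^T$ to $z^S$.

It remains to check definiteness. Let $G_A$ and $G_K$ have the corresponding constraint gradients at $(x',\alpha')$ as rows. For $\zeta\ne0$, the derivative $(d,v)$ of $(x,u_A)$ in the direction $\zeta$ satisfies

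$$Hd+G_A^tv+G_K^t\zeta=0,\qquad G_Ad=0,\qquad M\zeta=G_Kd.$$

Condition II gives $d\neq0$. Condition III then gives $\zeta^tM\zeta=-d^tHd>0$. ∎

Put $\delta^{ST}=\max\{\|z^S-z^T\|,\|w^S-w^T\|\}$. Directly from the definitions,

$$|y_i^S|,\,|y_i^T|\le\delta^{ST}\ \ (i\in S\triangle T),\qquad \|y^S-y^T\|\le2\delta^{ST},\qquad|\rho^S-\rho^T|\le2\delta^{ST}.\tag{1}$$

The product $(z_i^S-z_i^T)(w_i^S-w_i^T)$ equals $-y_i^Sy_i^T$ for $i\in S\triangle T$ and vanishes otherwise. Summing over $i$ and using Lemma 1, we obtain a constant $c\in(0,1)$ such that, for $\alpha$ near $\alpha'$ and $S\ne T$,

$$\max_{i\in S\triangle T}\bigl(-y_i^Sy_i^T\bigr)\ge c\,(\delta^{ST})^2.\tag{2}$$

*Proof of Theorem 1(a):* Call $Q(S,J)=\{T:T\triangle S\subset J\}$ a *face*. We first show, by induction on $|J|$, that it contains a set $V$ with $y_i^V\ge0$ for all $i\in J$. This is trivial for $J=\emptyset$.

Otherwise choose $l\in J$, and take such sets $V$ and $U$ in $Q(S,J-\{l\})$ and $Q(S\pm l,J-\{l\})$. If both $y_l^V$ and $y_l^U$ were negative, (2) would give $\delta^{VU}=0$, and (1) would give $y_l^V=0$, a contradiction. Hence one of $V,U$ will do.

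Taking $J=K$ gives a valid set $S^*$. By (2), all valid sets have the same $z$, and hence the same point $(x^*,u^*)$.

Now let $S$ be invalid and write $\delta=\delta^{SS^*}$. By (1), $2\delta\ge\rho^S>0$. By (2), some $i\in S\triangle S^*$ has $-y_i^Sy_i^{S^*}\ge c\delta^2$. It follows that $0<y_i^{S^*}\le\delta$, and so

$$-y_i^S\ge c\delta\ge\tfrac c2\rho^S.$$

The inequality $y_i^{S^*}>0$ places $i$ in the deficiency of $S$ if $i\in S^*$, and in the excess otherwise. Take $\gamma=c/2$. ∎

The same argument shows that for every $S$, valid or not,

$$\delta^{SS^*}\le\rho^S/c.\tag{3}$$

### 2.2 Sign Tables

A *table* $\sigma$ assigns to each $S\subset K$ a vector $\sigma(S)\in\{-1,0,1\}^K$, subject to the following requirement for all $S$ and $T$:

> (∗) If $\sigma_i(S)\sigma_i(T)\ge0$ for all $i\in S\triangle T$, then $\sigma(S)=\sigma(T)$, and $\sigma_i(S)=0$ for all $i\in S\triangle T$.

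This combines the properties in Definition 13 and Lemma 17 of [2]. In particular, $\sigma_i(S)=0$ implies $\sigma(S\pm i)=\sigma(S)$.

A set $R\subset K$ *agrees* with $\sigma$ at $S$ if $\sigma_i(S)\le0$ for $i\in R$ and $\sigma_i(S)\ge0$ for $i\notin R$. Zero entries thus place no restriction on $R$. For nonempty $R$, the table *admits* $(S,R)$ if $R$ agrees with it at $S$ and $\sigma(S)$ has a negative component.

We now define a small family of tables. Let $L$ be a $k\times k$ matrix with positive principal minors, let $q\in\mathbb R^k$, and let $0<\eta<1$. For each $S$, the linear system

$$w=Lz+q,\qquad w_i=0\ \ (i\in S),\qquad z_i=0\ \ (i\notin S)\tag{4}$$

has a unique solution. Put $\hat y^S=z+w$ and $\hat\rho^S=\max\{0,-\hat y_1^S,\dots,-\hat y_k^S\}$, and define

$$\tau_i(S)=\begin{cases}1&\text{if }\hat y_i^S>\eta\hat\rho^S,\\-1&\text{if }\hat y_i^S<-\eta\hat\rho^S,\\0&\text{otherwise.}\end{cases}$$

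Let $\mathcal T_k$ consist of all the arrays $\tau=\tau(L,q,\eta)$ that satisfy (∗).

**Lemma 2:** $\ln|\mathcal T_k|\le\Lambda_k$.

*Proof:* We use the following bound [13, Th. 6.2.1]. If $p\ge\ell\ge2$, then $p$ real polynomials of degree at most $D$ in $\ell$ variables take at most $(50Dp/\ell)^\ell$ sign patterns in $\{-1,0,1\}^p$.

By Cramer's rule, $\hat y_i^S=P_i^S/\det L_{SS}$, where $P_i^S$ is a polynomial in $(L,q)$ of degree at most $k$. The denominator is positive, the empty determinant being 1. Hence $\tau_i(S)=1$ exactly when $P_i^S>0$ and $P_i^S+\eta P_j^S>0$ for all $j$. Likewise, $\tau_i(S)=-1$ exactly when $P_i^S<0$ and $P_i^S-\eta P_j^S<0$ for all $j$.

So $\tau$ is determined by the signs of $p=2^k(2k^2+k)$ polynomials of degree at most $k+1$ in $\ell=k^2+k+1$ variables. Since $p/\ell\le2^{k+1}$, the lemma follows. ∎

**Lemma 3:** *There are $\varepsilon\in(0,1)$ and a neighborhood of $\alpha'$ with the following property. For each $\alpha$ in the neighborhood, a single table $\sigma\in\mathcal T_k$ admits every pair $(S,R)$ in which $R$ is a nonempty $\varepsilon$-accurate report for $S$ at $\alpha$.*

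*Proof:* Otherwise there are $\alpha_\nu\to\alpha'$ and $\varepsilon_\nu\to0$ for which no such table exists. Pass to a subsequence along which the signs of all the numbers $y_i^S$, $\rho^S$ and $\rho^S-\rho^T$ are constant. One set $S^*$ is then valid for every $\nu$.

If $\rho^S>0$, we may also assume that each ratio $y_i^S/\rho^S$ has a limit $\lambda_i^S\in[-1,\infty]$. If $\rho^S=0$, put $\lambda_i^S=\infty$ when $y_i^S>0$ and $\lambda_i^S=0$ when $y_i^S=0$. Define

$$\sigma_i(S)=\operatorname{sign}\lambda_i^S.$$

Three observations give a contradiction.

*First, $\sigma$ admits all nonempty $\varepsilon_\nu$-accurate reports for large $\nu$.* A nonempty report requires $\rho^S>0$, so that $\min_i\lambda_i^S=-1$. For large $\nu$, every such report contains each $i$ with $\lambda_i^S<0$ and omits each $i$ with $\lambda_i^S>0$.

*Second, $\sigma$ satisfies (∗).* Let $S\ne T$ satisfy the hypothesis of (∗), with $\rho^S\ge\rho^T$, and write $\delta=\delta^{ST}$. If $\rho^S=0$, both sets are valid. Then $\delta=0$ by (2), and the conclusion follows from (1).

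Suppose that $\rho^S>0$. For each $i\in S\triangle T$, either $y_i^Sy_i^T>0$, or one of $\lambda_i^S,\lambda_i^T$ is zero. In the latter case one of $y_i^S,y_i^T$ is $o(\rho^S)$, and the other is at most $\delta$ in absolute value. Thus (2) gives $c\delta^2\le o(\rho^S)\,\delta$, that is, $\delta=o(\rho^S)$. By (1),

$$\rho^T/\rho^S\to1,\qquad (y^S-y^T)/\rho^S\to0,\qquad y_i^S/\rho^S\to0\ \ (i\in S\triangle T).$$

Hence $\lambda^S=\lambda^T$, and this vector vanishes on $S\triangle T$.

*Third, $\sigma\in\mathcal T_k$.* Take $L=M$, whose principal minors are positive, and take $q=q_\nu=w^{S^*}-Mz^{S^*}$. By Lemma 1,

$$w^S=Mz^S+q_\nu+e^S,\qquad e^S=(M^{SS^*}-M)(z^S-z^{S^*}).$$

So $(z^S,w^S)$ solves (4) with $q_\nu+e^S$ in place of $q_\nu$. By (3), $\|e^S\|\le o(1)\rho^S$. The solution of (4) is a linear function of $q$ that depends only on $M$ and $S$. Therefore

$$\|\hat y^S-y^S\|\le o(1)\rho^S.$$

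If $\rho^S=0$, then $\hat y^S=y^S$, and $\tau(S)=\sigma(S)$ for any $\eta$. If $\rho^S>0$, then $\hat\rho^S/\rho^S\to1$ and $\hat y_i^S/\hat\rho^S\to\lambda_i^S$. Choose $\eta\in(0,1)$ smaller than every nonzero $|\lambda_i^S|$. Then $\tau(M,q_\nu,\eta)=\sigma$ for large $\nu$. ∎

### 2.3 A Small Certificate

Suppose that a nonempty report is proposed for each of the $2^k$ sets. We want a few of these reports that no table can admit together. For tables without zeros two would suffice, since two sets must receive the same report, and this violates (∗). When zeros are allowed, such a coincidence shows only that certain entries vanish.

We use instead an induction on faces, as in Murty's method [14]. It is arranged so that the certificate retains only one of the two branches at each level.

Let $a$ assign an arbitrary set $a(X)\subset K$ to each $X\subset K$. An *$a$-step* goes from $X$ to $X\pm i$, where $i\in a(X)$. To *walk from $X$ toward $Y$* is to take $a$-steps that reduce the distance to $Y$ for as long as possible. Such a walk uses each index at most once and stays in every face containing $X$ and $Y$. It ends at a set $X'$ with

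$$a(X')\cap(X'\triangle Y)=\emptyset.\tag{5}$$

A table *fits* a collection $\mathcal W$ of sets if $a(X)$ agrees with it at $X$ for every $X\in\mathcal W$.

**Lemma 4:** *Let $S,J\subset K$ and $j=|J|$. There are a collection $\mathcal W\subset Q(S,J)$, a set $V\in\mathcal W$ and a set $Z\subset J$ such that:*

*(i) every table $\sigma$ that fits $\mathcal W$ has $\sigma_i(V)\ge0$ for $i\in J$ and $\sigma_i(V)=0$ for $i\in Z$;*

*(ii) $|\mathcal W|\le1+2j+|Z|$;*

*(iii) starting from $S$, one can reach $V$ in at most $j$ $a$-steps, and each member of $\mathcal W$ in at most $j^2$ $a$-steps.*

*Proof:* For $j=0$, take $\mathcal W=\{S\}$, $V=S$ and $Z=\emptyset$. For $j\ge1$, choose $l\in J$ and put $J'=J-\{l\}$. By induction, obtain $(\mathcal W_0,V_0,Z_0)$ for $(S,J')$.

*Case 1: $l\notin a(V_0)$.* The same triple serves for $(S,J)$, since a table that fits $\mathcal W_0$ has $\sigma_l(V_0)\ge0$.

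In the remaining cases $l\in a(V_0)$. Obtain $(\mathcal W_1,V_1,Z_1)$ for $(V_0\pm l,J')$. Walk from $V_1$ toward $V_0\pm l$, through the sets

$$V_1=X_0,\ X_1,\ \dots,\ X_r=U,\qquad X_t=X_{t-1}\pm i_t,$$

where the $i_t$ are distinct members of $J'$. From $S$, each $X_t$ can be reached in at most $3j-2\le j^2$ steps. Each member of $\mathcal W_1$ can be reached in at most $j+(j-1)^2\le j^2$ steps.

*Case 2: $l\in a(U)$.* Take

$$\mathcal W=\mathcal W_0\cup\{U\},\qquad V=V_0,\qquad Z=Z_0.$$

Properties (ii) and (iii) are immediate. Let $\sigma$ fit $\mathcal W$. For $i\in U\triangle V_0$ other than $l$, we have $\sigma_i(U)\ge0$ by (5) and $\sigma_i(V_0)\ge0$ by induction. Also $\sigma_l(U)\le0$ and $\sigma_l(V_0)\le0$. Thus (∗) applies to $U$ and $V_0$ and gives $\sigma_l(V_0)=0$. This proves (i).

*Case 3: $l\notin a(U)$.* Walk from $S$ toward $U$, and let $V$ be the end of this walk. Take

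$$Z=Z_1\cup\{i_1,\dots,i_r\},\qquad\mathcal W=\mathcal W_1\cup\{X_{t-1}:i_t\notin Z_1\}\cup\{U,V\}.$$

Property (iii) holds, since the last walk has at most $j$ steps. Property (ii) holds because

$$|\mathcal W|\le\bigl(1+2(j-1)+|Z_1|\bigr)+\bigl(|Z|-|Z_1|\bigr)+2.$$

Let $\sigma$ fit $\mathcal W$. We show successively that $\sigma(X_t)=\sigma(V_1)$. Suppose this holds for $X_{t-1}$. If $i_t\in Z_1$, then $\sigma_{i_t}(X_{t-1})=0$ by property (i) of $V_1$. If $i_t\notin Z_1$, then $X_{t-1}\in\mathcal W$ and $i_t\in a(X_{t-1})$, so $\sigma_{i_t}(X_{t-1})\le0$. The same entry is nonnegative by property (i) of $V_1$, and so it is again zero. In both cases (∗) gives $\sigma(X_t)=\sigma(X_{t-1})$.

Consequently $\sigma(U)$ is nonnegative on $J'$ and zero on $Z$. Since $U\in\mathcal W$ and $l\notin a(U)$, it is nonnegative on all of $J$. By (5), $\sigma(V)$ is nonnegative on $V\triangle U\subset J$. Now (∗) gives $\sigma(V)=\sigma(U)$, which proves (i). ∎

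### 2.4 A Rule for Choosing the Trials

Let $\mathcal C\subset\mathcal T_k$ be a nonempty family of *candidates*, and put $\theta=1/(3k+1)$. Call a nonempty set $R$ *cheap* at $S$ if fewer than $\theta|\mathcal C|$ candidates fail to admit $(S,R)$. Call $S$ *decisive* if no report is cheap at $S$.

Let $\mathcal D_0$ be the collection of decisive sets, and define

$$\mathcal D_{t+1}=\mathcal D_t\cup\{S:\text{every report cheap at }S\text{ contains an }i\text{ with }S\pm i\in\mathcal D_t\}.$$

The *rank* $r(S)$ is the least $t$ with $S\in\mathcal D_t$. It is infinite if there is no such $t$.

**Lemma 5:** *Every set has rank at most $k^2$. In particular, a decisive set exists.*

*Proof:* For each nondecisive $X$, choose a cheap report $a(X)$ such that

$$r(X\pm i)\ge r(X)-1\quad\text{for all }i\in a(X).$$

If $r(X)=1$, any cheap report will do. If $r(X)=t$ with $2\le t<\infty$, one exists because $X\notin\mathcal D_{t-1}$. If $r(X)=\infty$, one exists because the collections $\mathcal D_t$ are eventually constant. For decisive $X$, put $a(X)=\emptyset$.

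Suppose that $r(S)>k^2$. Then no set within $k^2$ $a$-steps of $S$ is decisive. Apply Lemma 4 with $J=K$. It gives $|\mathcal W|\le3k+1$, and $a(X)$ is cheap at every $X\in\mathcal W$.

Fewer than $(3k+1)\theta|\mathcal C|=|\mathcal C|$ candidates fail to admit one of the pairs $(X,a(X))$, $X\in\mathcal W$. Some candidate $\sigma$ therefore admits them all. It fits $\mathcal W$, and $\sigma(V)$ has a negative component. This contradicts Lemma 4(i). ∎

*Rule 1.* Begin with $\mathcal C=\mathcal T_k$. Try the first decisive set $S$ in some fixed order. If its report $R$ is empty, stop. Otherwise delete the candidates that do not admit $(S,R)$, and repeat.

*Proof of Theorem 1(b):* Take $\varepsilon$ and the neighborhood from Lemma 3, shrinking the latter so that (a) also holds. The table supplied by that lemma is never deleted. Thus $\mathcal C$ stays nonempty, and a decisive set is always available.

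Each failed trial deletes at least the fraction $\theta$ of the candidates. After $t$ failures,

$$1\le|\mathcal C|\le e^{-\theta t}|\mathcal T_k|.$$

By Lemma 2, $t\le(3k+1)\Lambda_k$. Counting the successful trial gives the bound $b_k$. ∎

### 2.5 A Rule That Heeds One Alarm at a Time

*Rule 2.* Begin with $\mathcal C=\mathcal T_k$ and any set $S$. Work in stages, keeping $\mathcal C$ and the ranks fixed during each stage. Try $S$ and obtain its report $R$.

1. If $R$ is empty, stop.
2. If $R$ is cheap at $S$, replace $S$ by $S\pm i$, where $i$ is the least index in $R$ with $r(S\pm i)<r(S)$. Continue the stage.
3. Otherwise, delete the candidates that do not admit $(S,R)$. Replace $S$ by $S\pm i$, where $i$ is the least index in $R$, and begin a new stage.

*Proof of Theorem 1(c):* As before, $\mathcal C$ stays nonempty. In alternative 2 the set $S$ is not decisive, so its rank is positive, and it is finite by Lemma 5. The required index then exists by the definition of rank.

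Ranks decrease within a stage, so a stage has at most $k^2+1$ trials. Every stage but the last deletes at least the fraction $\theta$ of the candidates. Hence there are at most $b_k$ stages. ∎

## 3. An Example

The following family shows why partial tables are needed. Counting complete alarm patterns could give no polynomial bound, even within the setting of [8].

**Theorem 2:** *For each $k$ there are $2^{2^k-1}$ problems satisfying the four conditions of [8], with polynomial objectives and box constraints, that have $k$ degenerate constraints at the point of change $\alpha'=\tfrac12$. Their patterns of alarms just above $\alpha'$ are pairwise different. Every deterministic rule needs at least $k+1$ trials on one of them.*

*Proof:* Write $[j]=\{1,\dots,j\}$. Choose a sign $s_j(T)=\pm1$ for each $j\in K$ and each $T\subset[j-1]$. There are $2^k-1$ signs in all. Put $e_j=3^j$ for $0\le j\le k$, and put $t=\alpha-\tfrac12$. Define

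$$p_j(x)=x_0^3\sum_{T\subset[j-1]}s_j(T)\prod_{i\in T}\bigl(x_0^{2e_i}-x_i^2\bigr)\prod_{i\in[j-1]-T}x_i^2,$$

$$f(x;\alpha)=tx_0-\tfrac12\sum_{j=0}^kx_j^2+\sum_{j=1}^kx_jp_j(x).$$

The constraints are $|x_0|\le\beta$ and $0\le x_j\le\beta$ for $j\in K$. The objective is affine in $\alpha$, and its Hessian at the origin is $-I$. For small $\beta>0$, the conditions of [8] therefore hold. At $\alpha'$ the solution and its multipliers are zero, and the degenerate constraints are $x_j\ge0$, $j\in K$.

Give $x_i$ the weight $e_i$. Then $p_j$ is homogeneous of weight $3+2\sum_{i=1}^{j-1}3^i=e_j$. Substitute $x_j=t^{e_j}\xi_j$ and $u_j=t^{e_j}v_j$ in $(=S)\alpha$, and divide the $j$th stationarity equation by $t^{e_j}$. The terms $x_l\,\partial p_l/\partial x_j$, $l>j$, acquire the factor $t^{2(e_l-e_j)}$. At $t=0$ the system becomes

$$\xi_0=1,\qquad\xi_j-v_j=p_j(\xi)\ \ (j\in K),\qquad\xi_j=0\ \ (j\in S),\qquad v_j=0\ \ (j\notin S).$$

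This system is triangular and has a nonsingular Jacobian. By induction on $j$, its solution has $\xi_j^2=1$ for $j\notin S$ and $p_j(\xi)=s_j(S\cap[j-1])$. The implicit function theorem and local uniqueness give

$$y_j^S=t^{e_j}\bigl(\pm s_j(S\cap[j-1])+o(1)\bigr),$$

with the plus sign for $j\notin S$ and the minus sign for $j\in S$. Different choices of signs thus give different alarm patterns. Since every $e_j$ is odd, the valid set changes at $t=0$.

For the lower bound we use an adversary similar to that of [2, Th. 23]. Regard the pairs $(j,T)$ as the nodes of a binary tree, in which $S$ determines the path through the nodes $(j,S\cap[j-1])$. When $S$ is tried, fix every undetermined sign on its path so that it gives an alarm.

Starting at the root, follow the branches that give no alarm until an undetermined node or the bottom of the tree is reached. Let $h$ be the number of determined nodes passed. A trial increases $h$ by at most one. Indeed, if it determines the first undetermined node, it directs that node away from its own path, toward a subtree that is still undetermined. A trial can succeed only if $h=k$ beforehand. Hence the first $k$ trials fail. ∎

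## 4. Computational Considerations

Under the conditions of [8], each $y_i^S$ is analytic in $\alpha$, and so has constant sign on some interval to the right of $\alpha'$. Apply Theorem 1 at a point common to these intervals and close enough to $\alpha'$. Either rule, given only the alarms that occur as $\alpha$ increases above $\alpha'$, then completes Step 3 within the stated bound. The bound does not depend on $n$, on $m$, or on the order to which the $y_i^S$ vanish at $\alpha'$.

Failed trials need not be solved exactly. If $y^S$ is computed with error at most $\varepsilon\rho^S$, the negative computed components form an $\varepsilon$-accurate report. A valid set must still be recognized as valid. The tolerance $\varepsilon$ and the neighborhood depend on the problem, and we have given no numerical estimate of either.

Membership in $\mathcal T_k$ is a question about finitely many polynomial inequalities and is therefore decidable. Both rules can in principle be tabulated once for each $k$. Their direct implementation is expensive, however, and $b_k$ falls below $2^k$ only when $k$ is near 20. Theorem 1 measures the information carried by the alarms, and we make no claim of practical speed. The least worst-case number of trials lies between $k+1$ and $O(k^4)$; its exact order is not determined here.

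## 5. Some Extensions

### 5.1 Equality Constraints

Equality constraints, linear or not, may be included in $A$ and $B$ with no sign restriction on their multipliers. Positivity of the multipliers in $A$ was used only to exclude alarms there. Theorem 1 thus holds unchanged.

### 5.2 A Known Matrix

The proof of Lemma 3 uses only tables with $L=M$. A rule that is told $M$ may therefore begin with these tables alone. The polynomials in Lemma 2 then have degree at most two in the $k+1$ variables $(q,\eta)$, and there are $2^{O(k^2)}$ candidates. The two bounds improve to $O(k^3)$ and $O(k^5)$.

### 5.3 Complementarity Problems

Consider the system

$$z\ge0,\qquad w=F(z,\alpha)\ge0,\qquad z^tw=0.$$

Assume that $F$ and $F_z$ are continuous near $(0,\alpha')$, that $F(0,\alpha')=0$, and that $M=F_z(0,\alpha')$ has positive principal minors. A trial $S$ imposes $w_i=0$ for $i\in S$ and $z_i=0$ for $i\notin S$. These equations have a locally unique solution, and the identity in Lemma 1 holds as before.

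By a theorem of Fiedler and Pták [4], a matrix with positive principal minors satisfies $\max_i\zeta_i(M\zeta)_i>0$ for every $\zeta\ne0$. Compactness gives a uniform lower bound on the unit sphere for all matrices near $M$, and (2) follows. The rest of the proof uses only this inequality, the identity in Lemma 1, and the positivity of the principal minors. Theorem 1 therefore holds for the local solution of these problems, with the same two rules.
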